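# Stable Reconstruction of Tensors from Multi-Way Projections When All Sensing Matrices Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** The formula of Caiafa and Cichocki reconstructs a tensor from its multi-way projections and from a core that is computed with the sensing matrices. We ask whether these matrices need to be known. For a matrix signal they do. For tensors, we show that one eigenvector computation can usually replace them, at the price of an unavoidable global scale factor. A tensor of low multilinear rank is recoverable exactly when an explicit spectral gap $\gamma$ is positive. The best possible amplification of small measurement noise is of order $1/\gamma$, and our method attains it. With unknown Gaussian sensing matrices of $R$ rows and a small model error, the method comes within a factor $1+O(k/(R\gamma^2))$ of the best Tucker approximation of rank $k$. We also find the exact threshold for self-calibration without any low-rank assumption. For example, when the columns and rows of a generic $I_1\times I_2\times M$ tensor are compressed to $R\ge2$ values and $M\ge3$, both sensing matrices are determined up to a common scalar if and only if $I_1+I_2\le MR$.

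**Index Terms:** Compressed Sensing (CS), multi-way projections, self-calibration, spectral gap, Tucker model.

## I. Introduction

In Compressed Sensing (CS), the decoder is normally given the sensing operator. For a physical device this requires a calibration, which must be repeated whenever the device drifts. It is therefore useful to identify acquisition schemes whose measurements contain their own calibration.

### A. Reconstruction from multi-way projections

Caiafa and Cichocki [1] measure a tensor once for each mode, compressing all modes except that one. They reconstruct it by a closed formula, which is exact for tensors of low multilinear rank. Later work gave error bounds for variants with additional independent sketches [2]–[4]. For example, the one-pass method of [4] comes within a factor of about $2\sqrt N$ of the best Tucker approximation of any $N$th-order tensor. All these methods require sensing matrices or a separately measured core.

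The scheme of [1] has two special features. The same matrices appear in all the projections, and the formula uses them only to compute the core. This suggests our question: *do the projections alone determine the core, and hence the tensor, and how stably?*

### B. Exploiting redundancy instead of calibration

Two views of one signal give linear equations for the unknown operators. This idea underlies the cross-relation method of blind channel identification [5], and it is used to estimate sensor responses in image fusion [6]. Ling and Strohmer [7] proved stability of a spectral self-calibration method in which only diagonal gains are unknown. In hyperspectral super-resolution, the blind guarantees of [8], [9] require a known spectral operator. Table I summarizes these settings.

**Table I. What the decoder is given**

| Articles | Side information | Unknown part of the sensor |
|---|---|---|
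| [1]–[4] | Sensing matrices or core | None needed for decoding |
| [7] | Sensing matrices | Diagonal gains |
| [8], [9] | Spectral operator | Spatial operator |
| Current article | None | Every entry of every matrix |

The closest mathematics comes from quantum information. Karuvade *et al.* [10] study when a pure state is determined by the supports of its marginals, and our operator $\mathcal L^*\mathcal L$ is a parent Hamiltonian in their sense. For three modes, its kernel corresponds to the centroid, or 111-algebra, of the tensor [12]. The special case of our threshold with two modes and no compression follows from Kac's results on the Kronecker quiver [11]. These works treat the exact supports of the unknown tensor. Here compression and model error enlarge the supports, and noise perturbs them.

We prove three kinds of results:

1. the exact ambiguity for every tensor of low multilinear rank (Theorem 3.1);
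2. a sharp calibration threshold that needs no signal model (Theorem 3.2);
3. a relative-error guarantee, and matching upper and lower bounds for the effect of noise, with no genericity assumption (Theorems 4.1–4.3).

### C. Paper organization

Section II introduces the notation and the gap. Section III treats exact measurements, and Section IV treats model error and noise. Section V discusses the results and their limits. Auxiliary proofs are in the appendices.

## II. Notation, definitions and preliminary results

### A. Tensor notation and operations

We consider $X\in\mathbb R^{I_1\times\cdots\times I_N\times M}$. The first $N\ge2$ modes are compressed and the last is not. The general model of [1] is $M=1$, and its hyperspectral model is $N=2$.

We write $X_{(n)}$ for the mode-$n$ unfolding and $\times_n$ for the mode-$n$ product. We abbreviate $X\times\{A_n\}=X\times_1A_1\cdots\times_NA_N$. For matrices and linear maps, $\|\cdot\|$ is the spectral norm. For tensors and tuples of tensors it is the Frobenius norm. The positive constants $C,c$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $N$.

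Multilinear ranks refer to the first $N$ modes. A nonzero tensor of multilinear rank $(k_1,\dots,k_N)$ is written $G\times\{U_n\}$, where $U_n$ has $k_n$ orthonormal columns and each $G_{(n)}$ has full row rank.

### B. Multi-way projections and the calibration space

For sensing matrices $\Phi_n\in\mathbb R^{R_n\times I_n}$, the projections and the core are
$$Z^{(n)}=X\times\{\Phi_l\}_{l\ne n},\qquad W=X\times\{\Phi_n\}.$$
Put $P=MR_1\cdots R_N$ and $\bar R_n=P/R_n$. Let $Z_n\in\mathbb R^{I_n\times\bar R_n}$ be the mode-$n$ unfolding of $Z^{(n)}$. Then $W_{(n)}=\Phi_nZ_n$, and the reconstruction of [1] is
$$W\times\{Z_nW_{(n)}^\dagger\}.\tag{1}$$

We observe only $Z_1,\dots,Z_N$. They are unchanged by $\Phi_n\to\alpha\Phi_n$, $X\to\alpha^{1-N}X$, so recovery is always meant up to scale. The core belongs to the *calibration space*
$$\mathcal K=\{T\in\mathbb R^{R_1\times\cdots\times R_N\times M}:\ \operatorname{row}T_{(n)}\subseteq\operatorname{row}Z_n\text{ for all }n\}.$$

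Without a signal model, nothing more can be learned locally about $W$. To see this, suppose the $\Phi_n$ have full row rank, and let $T\in\mathcal K$ with $T_{(n)}=\Psi_nZ_n$. For small $t$, the matrices $\Phi_n'=\Phi_n+t\Psi_n$ have full row rank. In bases where $\Phi_n'=[I\ 0]$, the projections prescribe $N$ blocks of a tensor. These overlap only in the leading block, where all of them equal $W+tT$. Hence some tensor has the observed projections under the $\Phi'_n$, with core $W+tT$.

### C. The calibration gap

For a nonzero tensor $S$, let $\mathcal P_n$ be the orthogonal projector onto $\{S\times_nB:B\text{ square}\}$. It multiplies $T_{(n)}$ on the right by the projector $\Pi_n$ onto $\operatorname{row}S_{(n)}$. Define
$$\mathcal L_ST=(T-\mathcal P_nT)_{n=1}^N,\qquad \gamma(S)=\min\Big\{1,\ \inf_{T\perp S,\ \|T\|=1}\|\mathcal L_ST\|\Big\}.$$
Thus $\gamma(S)>0$ exactly when $\ker\mathcal L_S=\mathbb RS$.

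**Lemma 2.1.** *Let $S=G\times\{F_n\}$ with injective $F_n$. Let $Q_n$ be the orthogonal projector onto the range of $F_n$, and put $\mathcal QT=T\times\{Q_n\}$. Then $\mathcal Q$ commutes with every $\mathcal P_n$, and*
$$\gamma(S)\ge\gamma(G)\Big/\prod_n\operatorname{cond}(F_n).$$

*Proof.* See Appendix A. ∎

## III. Exact blind recovery

All our recovery guarantees concern the following procedure.

> **Algorithm 1: Blind reconstruction**
>
> **Require:** Possibly noisy projections $\tilde Z_n$, and integers $k_n$.
>
> 1. Let $\tilde\Pi_n$ project onto the $k_n$ leading right singular vectors of $\tilde Z_n$.
> 2. Let $\hat W$ minimize $\sum_n\|T_{(n)}(I-\tilde\Pi_n)\|_F^2$ over $\|T\|=1$. This is a symmetric eigenvector problem of size $P$.
> 3. **Return** $\hat X=\hat W\times\{\tilde Z_n(\hat W_{(n)}\tilde\Pi_n)^\dagger\}$.

Suppose the data are exact, $k_n=\operatorname{rank}Z_n$ and $\mathcal K=\mathbb RW\neq0$. Then Step 2 finds a multiple of $W$, and the output is a nonzero multiple of (1).

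### A. Tensors of low multilinear rank

**Theorem 3.1 (Exact ambiguity).** *Let $X=G\times\{U_n\}$ have multilinear rank $(k_n)$, and let each $F_n=\Phi_nU_n$ be injective. The tensors of multilinear rank at most $(k_n)$ that give the same projections, for some sensing matrices, are exactly*
$$(G\times_1B_1^{1-N})\times\{U_n\},$$
*where $B_1,\dots,B_N$ are invertible and $G\times_1B_1=\cdots=G\times_NB_N$. They are all multiples of $X$ if and only if $\gamma(G)>0$. In that case Algorithm 1 returns a nonzero multiple of $X$.*

*Proof.* Let $(X',\Phi')$ give the same projections. The mode-$n$ fibers of $Z^{(n)}$ span the range of $U_n$, so $X'=G'\times\{U_n\}$. For $l\ne n$, its mode-$l$ fibers span the range of $F_l$. Hence $\Phi_l'U_l=F_lB_l$ with $B_l$ invertible.

Let $\mathcal B_l$ denote mode-$l$ multiplication by $B_l$. These operators commute. The projections agree exactly when $\prod_{l\ne n}\mathcal B_l\,G'=G$ for every $n$. This is equivalent to $\mathcal B_1G=\cdots=\mathcal B_NG$ together with $G'=\mathcal B_1^{1-N}G$.

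The common value $\mathcal B_nG$ lies in $\ker\mathcal L_G$, so $\gamma(G)>0$ forces $B_1$ to be scalar. If $\gamma(G)=0$, there is a tuple with $\mathcal B_1G=\cdots=\mathcal B_NG$ and $B_1$ nonscalar. For small $t\ne0$, the tuple $(I+tB_n)$ is invertible and $(I+tB_1)^{1-N}$ is nonscalar.

Finally, $\operatorname{row}Z_n=\operatorname{row}W_{(n)}$, so $\mathcal K=\ker\mathcal L_W$. By Lemma 2.1 this equals $\mathbb RW$ when $\gamma(G)>0$. Since $Z_nW_{(n)}^\dagger=U_nF_n^\dagger$, formula (1) gives $X$. ∎

For a matrix of rank at least two, $\gamma=0$. The same holds for a block-diagonal core, whose blocks can be rescaled separately.

### B. Self-calibration without a low-rank model

Real signals have full multilinear rank. This enlarges the row spaces of the $Z_n$, but they may still determine the core exactly. Define
$$d_n=\max(\bar R_n-I_n,0),\qquad \chi=P-\sum_nR_nd_n .$$
We assume one of the following conditions on the format:

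- **(H1)** $P\ge2(R_n^2+R_l^2)$ for all $n\ne l$;
- **(H2)** all $R_n$ equal $R$, and $P=3R^2$.

For equal $R_n$, these cover every format with $MR^{N-2}\ge3$.

**Theorem 3.2 (Sharp threshold).** *Assume (H1) or (H2), and fix any sensing matrices of full row rank. For every $X$ outside a proper algebraic subset,*
$$\dim\mathcal K=\max(1,\chi).$$

*If $\chi\le1$, Algorithm 1 with $k_n=\operatorname{rank}Z_n$ returns a nonzero multiple of the calibrated reconstruction (1). All $\Phi_n$ with $I_n\le\bar R_n$ are then determined up to one common scalar.*

*If $\chi>1$, the projections do not determine $W$ up to scale.*

For equal $R_n=R\ge2$ and $N=2$, the condition $\chi\le1$ reads $I_1+I_2\le MR$. At the ratio $R=I/8$ used in the 3D comparisons of [1], sixteen slices suffice. For an $I\times I\times I$ tensor compressed in all three modes, with $R\ge3$, the condition is $I\le2R^2/3$.

The theorem holds almost surely for $X=X_0+E$, whatever $X_0$ is, provided that $E$ has a density.

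The proof sorts the candidate cores by how far their row spaces leave those of $W$. Let $s_n(T)$ be the rank of $T_{(n)}$ restricted to $\ker W_{(n)}$. Given integers $s_n$, put $x_n=s_n/R_n$ and
$$f=R_1^2(1-x_1^2)+R_2^2(1-x_2^2)+P(x_1+x_2-1),$$
$$\kappa=P-R_1^2(1+x_1)-R_2^2(1+x_2).$$

**Lemma 3.3.** *Assume (H1) or (H2). For generic complex $W$, the set of $T$ with $s_1(T)=s_1$ and $s_2(T)=s_2$ has dimension at most*
$$\begin{cases}f+(1-x_2)\kappa+1,&\text{if }\kappa\ge0\text{ and }x_2<1,\\ f,&\text{otherwise.}\end{cases}$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 3.2.* Choose bases in which $\Phi_n=[I\ 0]$. Then $Z_n$ consists of $W_{(n)}$ and $I_n-R_n$ further rows. The entries of $W$ and of all these further rows are distinct entries of $X$.

When $Z_n$ has full rank, $K_n=\ker Z_n$ has dimension $d_n$, and
$$\mathcal K=\{T:T_{(n)}K_n=0\text{ for all }n\}.$$
This gives $\dim\mathcal K\ge\max(1,\chi)$. Full rank of the $Z_n$ together with the reverse inequality is a Zariski-open condition defined over $\mathbb R$. It therefore suffices to satisfy it at one complex point.

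Fix a generic complex $W$. By choosing the further rows, we can make the $K_n$ arbitrary $d_n$-dimensional subspaces of the spaces $\ker W_{(n)}$. Let $\Sigma_s$ be the set of $T$ with $s_n(T)=s_n$ for all $n$. A tensor in $\Sigma_s$ can annihilate $K_n$ only if $d_n\le\bar R_n-R_n-s_n$, that is,
$$R_nd_n\le P-R_n^2(1+x_n).\tag{2}$$
In that case, the subspaces it annihilates have codimension $s_nd_n$ in their Grassmannian. By the theorem on dimensions of fibers, generic $K_n$ give
$$\dim(\mathcal K\cap\Sigma_s)\le h:=\dim\Sigma_s-\sum_ns_nd_n .$$
There are finitely many $s$, so it remains to show that (2) implies $h\le\max(1,\chi)$.

Relabel the modes so that $x_1\le x_2\le\cdots\le x_N$. By (2),
$$\sum_ns_nd_n=\sum_nx_nR_nd_n\ge x_2(P-\chi)-(x_2-x_1)\big(P-R_1^2(1+x_1)\big).$$
Rearranging gives
$$f-\sum_ns_nd_n\le x_2\chi-(1-x_2)\kappa.\tag{3}$$

Combine (3) with Lemma 3.3. If $x_2=1$, then $h\le\chi$. If $x_2<1$ and $\kappa\ge0$, then $h\le x_2\chi+1$. Since $h$ is an integer, this implies $h\le\max(1,\chi)$.

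The remaining case is $x_2<1$ and $\kappa<0$, where $h\le x_2\chi-(1-x_2)\kappa$. It occurs only under (H2). Then $MR^{N-2}=3$, so $N=2$ or $R\le3$.

- If $N=2$, adding the two inequalities (2) gives $-\kappa\le\chi$. Hence $h\le\chi$.
- If $R\le3$, the integer $-(1-x_2)\kappa=(R-s_2)(s_1+s_2-R)$ is at most $R^2/8<2$. Again $h\le x_2\chi+1$.

This proves the dimension formula. The other claims follow from the remark after Algorithm 1, from $\Phi_n=W_{(n)}Z_n^\dagger$ when $I_n\le\bar R_n$, and from Section II-B. ∎

## IV. Stable blind reconstruction of approximately low multilinear-rank tensors

The results of this section allow noise and arbitrarily large $I_n$. Throughout, $X_0=G\times\{U_n\}$ has multilinear rank $(k_n)$, and
$$\gamma=\gamma(G)>0,\qquad \sigma=\min_n\sigma_{k_n}(G_{(n)}),\qquad F_n=\Phi_nU_n .$$
Now $Z_n$ and $W$ denote the projections and the core of $X_0$. The objects $\Pi_n$, $Q_n$, $\mathcal Q$ and $\mathcal L=\mathcal L_W$ are those of Section II-C. On matrices, a bar denotes the Kronecker product over the other modes. For example, $\bar Q_n=I_M\otimes\bigotimes_{l\ne n}Q_l$, in the order of the unfolding.

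The tangent space of the Tucker model at $X_0$ is
$$\mathbb T=\Big\{G'\times\{U_n\}+\sum_nX_0\times_nB_n\Big\}.$$

### A. Error upper bound

The following bound separates the size $\delta$ of a perturbation from the part $\nu$ that affects the output to first order.

**Theorem 4.1.** *Suppose that the singular values of each $F_n$ lie in $[1/2,2]$. Let $\tilde Z_n=Z_n+\Delta_n$ with $\|\Delta_n\|_F\le\delta\le c\gamma\sigma$. Put*
$$\nu=\max_n\big(\|\Delta_n\Pi_n\|_F+\|U_n^T\Delta_n\bar Q_n\|_F\big),\qquad \xi=\frac{\delta^2}{\gamma^2\sigma}.$$
*Then, for some $\alpha\ne0$, the output of Algorithm 1 satisfies*
$$\|\alpha\hat X-X_0\|\lesssim\frac\nu\gamma+\xi\lesssim\frac\delta\gamma,\qquad \operatorname{dist}(\alpha\hat X-X_0,\mathbb T)\lesssim\xi .$$

*Proof.* Put $\theta=\delta/\sigma$ and $\rho=\nu/\gamma+\xi$. Note that $\theta\delta=\gamma^2\xi$ and $\rho\lesssim\delta/\gamma$. The nonzero singular values of $Z_n$ and $W_{(n)}$ are at least $2^{-N}\sigma$.

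*Step 1: the subspaces.* By the Eckart–Young theorem, $Y_n=\tilde Z_n(I-\tilde\Pi_n)$ satisfies $\|Y_n\|_F\le\delta$. Hence
$$Z_n(I-\tilde\Pi_n)=Y_n-\Delta_n(I-\tilde\Pi_n)$$
has norm at most $2\delta$. The two projectors have equal rank, so $\|\tilde\Pi_n-\Pi_n\|\lesssim\theta$. The same argument for the left singular spaces gives $\|U_n^TY_n\|_F\lesssim\theta\delta$.

Since $W_{(n)}=F_nU_n^TZ_n$, we obtain, in Frobenius norm,
$$W_{(n)}(I-\tilde\Pi_n)=-F_nU_n^T\Delta_n(I-\Pi_n)+O(\theta\delta).$$
Define $\tilde{\mathcal L}$ like $\mathcal L$, using the $\tilde\Pi_n$, and let $\mathcal Q$ act componentwise on tuples. As $\bar Q_n$ commutes with $\Pi_n$,
$$\|\tilde{\mathcal L}-\mathcal L\|\lesssim\theta,\qquad\|\tilde{\mathcal L}W\|\lesssim\delta,\qquad\|\mathcal Q\tilde{\mathcal L}W\|\lesssim\nu+\theta\delta.\tag{4}$$

*Step 2: the core.* By Lemma 2.1 and (4), the second smallest singular value of $\tilde{\mathcal L}$ is $\gtrsim\gamma$. Replace $\hat W$ by the orthogonal projection of $W$ onto $\mathbb R\hat W$, and put $H=W-\hat W$. Then $\tilde{\mathcal L}H\perp\tilde{\mathcal L}\hat W$, so
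$$\|\tilde{\mathcal L}\hat W\|\lesssim\delta,\qquad\|H\|\lesssim\delta/\gamma,\qquad\|\hat W\|\gtrsim\sigma .$$
In particular, the replacement only multiplies $\hat X$ by a nonzero scalar. We take this scalar as $\alpha$ and absorb it into $\hat X$.

We need a better bound on $T=\mathcal QH$. The eigenvector equation gives
$$|\langle\tilde{\mathcal L}\hat W,\tilde{\mathcal L}T\rangle|=\frac{\|\tilde{\mathcal L}\hat W\|^2}{\|\hat W\|^2}\,|\langle\hat W,T\rangle|\lesssim\theta\delta\|T\|.$$
By (4), the same bound holds for $|\langle\tilde{\mathcal L}\hat W,\mathcal LT\rangle|$.

Because $\mathcal Q$ commutes with $\mathcal L$, we have $\|\mathcal LT\|^2=\langle\mathcal LH,\mathcal LT\rangle$. Substituting $\mathcal LH=\tilde{\mathcal L}W-\tilde{\mathcal L}\hat W+(\mathcal L-\tilde{\mathcal L})H$ and using (4),
$$\|\mathcal LT\|^2\lesssim(\nu+\theta\delta/\gamma)\|\mathcal LT\|+\theta\delta\|T\|.$$
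With $y=\|\mathcal LT\|/\gamma$, this reads $y^2\lesssim\rho y+\xi\|T\|$.

Also $\langle T,W\rangle=\langle H,W\rangle=\|H\|^2$. By Lemma 2.1,
$$\|T\|\lesssim y+\|H\|^2/\|W\|\lesssim y+\xi .$$
The last two inequalities give $\|T\|\lesssim\rho$.

*Step 3: the factors.* Put $A_n=U_nF_n^\dagger$, so that $Z_n=A_nW_{(n)}$ and $X_0=W\times\{A_n\}$. Put $\omega=\theta/\gamma\le c$, so that $\omega\delta/\gamma=\xi$.

The matrix $S_n=\hat W_{(n)}\tilde\Pi_n$ has rank at most $k_n$, and $\|S_n-W_{(n)}\|_F\lesssim\delta/\gamma$. Hence its rank is $k_n$, and
$$S_n^\dagger S_n=\tilde\Pi_n,\qquad\|S_n^\dagger\|\lesssim1/\sigma,\qquad\|S_nS_n^\dagger-Q_n\|\lesssim\omega .$$
The factor error $B_n=\tilde Z_nS_n^\dagger-A_n$ satisfies
$$B_nS_n=(\Delta_n+A_nH_{(n)})\tilde\Pi_n=(\Delta_n+A_nT_{(n)})\Pi_n+O(\xi).$$
Here we used $A_n=A_nQ_n$ and $\Pi_n=\bar Q_n\Pi_n$. Thus $\|B_nS_n\|_F\lesssim\rho$. The identity
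$$B_n=B_nS_nS_n^\dagger-A_nQ_n(I-S_nS_n^\dagger)$$
gives $\|B_n\|\lesssim\omega$. Therefore $\|W\times_nB_n\|\lesssim\rho+\omega\delta/\gamma\lesssim\rho$.

Now expand $\hat X=(W-H)\times\{A_n+B_n\}$. Every term containing at least two of $H,B_1,\dots,B_N$ is $O(\xi)$. So
$$\hat X-X_0=\sum_nX_0\times_n(B_n\Phi_n)-T\times\{A_n\}+O(\xi).$$
The explicit terms lie in $\mathbb T$ and are $O(\rho)$. ∎

### B. Relative error with unknown Gaussian matrices

Random sensing makes $\nu$ much smaller than $\delta$ for model error. This gives a leading constant close to one.

**Theorem 4.2.** *Let $X$ be any tensor. Let $X_0$, as above, be a best approximation of multilinear rank at most $(k_n)$, and put $\epsilon=\|X-X_0\|$. Let the unknown matrices $\Phi_n$ have independent $\mathcal N(0,1/R_n)$ entries, and put $r=\max_nk_n/R_n$. Suppose each projection of $X$ is observed with an arbitrary error of norm at most $\eta$.*

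*If $r\le c$ and $\epsilon+\eta\le c\gamma\sigma$, then with probability at least $0.99$,*
$$\min_\alpha\|X-\alpha\hat X\|\le\sqrt{\epsilon^2+\frac{C(r\epsilon^2+\eta^2)}{\gamma^2}}+\frac{C(\epsilon+\eta)^2}{\gamma^2\sigma}.$$
*In particular, for $\eta=0$ the error is at most $\big(1+C\gamma^{-2}(r+\epsilon/\sigma)\big)\epsilon$.*

*Proof.* The singular values of an $R\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt R$ with probability at least $1-2e^{-t^2/2}$ [14]. Since $R_n\ge k_n/c$, the hypothesis on the $F_n$ holds with probability at least $0.999$.

Put $E=X-X_0$. Each of the linear spaces whose sum is $\mathbb T$ contains $X_0$ and consists of admissible approximations. Hence $E\perp\mathbb T$. If $V_n$ is an orthonormal basis of $\operatorname{row}G_{(n)}$, this says
$$E_{(n)}\bar U_nV_n=0,\qquad U_n^TE_{(n)}\bar U_n=0 .$$

The contribution of $E$ to $\Delta_n$ is $\Delta_n'=E_{(n)}\bar\Phi_n^T$, and $\mathbb E\|\Delta'_n\|_F^2=\epsilon^2$. Put
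$$Y_n=E_{(n)}(\bar\Phi_n^T\bar\Phi_n-I)\bar U_n .$$
Then $\Delta_n'\bar F_nV_n=Y_nV_n$ and $U_n^T\Delta'_n\bar F_n=U_n^TY_n$. The matrices $\bar F_nV_n$ and $\bar F_n$ have singular values $\asymp1$, and their columns span the ranges of $\Pi_n$ and $\bar Q_n$. Thus $\nu\lesssim\max_n\|Y_n\|_F+\eta$.

The Gaussian fourth-moment identity gives
$$\mathbb E\,\Phi_l^T\Phi_lU_lU_l^T\Phi_l^T\Phi_l=U_lU_l^T+(U_lU_l^T+k_lI)/R_l .$$
By independence of the modes and $\mathbb E\,\bar\Phi_n^T\bar\Phi_n=I$,
$$\mathbb E\|Y_n\|_F^2\le\big((1+2r)^{N-1}-1\big)\epsilon^2\lesssim r\epsilon^2 .$$
By Markov's inequality, with total probability at least $0.99$ we may apply Theorem 4.1 with $\delta\lesssim\epsilon+\eta$ and $\nu\lesssim\sqrt r\,\epsilon+\eta$.

That theorem gives $\alpha\hat X-X_0=T'+O(\xi)$, where $T'\in\mathbb T$ and $\|T'\|\lesssim\nu/\gamma+\xi$. Since $\|E-T'\|^2=\epsilon^2+\|T'\|^2$, the bound follows. ∎

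### C. Optimality of the noise amplification

Call a pair $(X',\Phi')$ *admissible* if each $\Phi_n'$, restricted to the span of the mode-$n$ fibers of $X'$, is injective with singular values in $[1/4,4]$. Call it *$\delta$-consistent* if each of its projections is within $\delta$ of the corresponding projection of $X_0$.

**Theorem 4.3.** *Suppose that the singular values of each $F_n$ lie in $[1/2,2]$.*

*(a) For every $\delta$, every admissible $\delta$-consistent pair satisfies $\min_\alpha\|X_0-\alpha X'\|\lesssim\delta/\gamma$.*

*(b) If $\gamma<1$ and $\delta\le c\gamma\sigma$, some admissible $\delta$-consistent pair of multilinear rank $(k_n)$ has $\|X'\|\asymp\|X_0\|$ and $\min_\alpha\|X_0-\alpha X'\|\gtrsim\delta/\gamma$.*

*Proof.* (a) We may assume $\delta/\gamma\le c\|X_0\|$, since otherwise $\alpha=0$ works. We may also set $\Phi'_n$ to zero on the orthogonal complement of the mode-$n$ fibers of $X'$.

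Then $W'_{(n)}=\Phi_n'Z_n'$ is within $4\delta$ of $\Phi_n'Z_n$, so $\|\mathcal LW'\|\lesssim\delta$. By Lemma 2.1, $\|W'-aW\|\lesssim\delta/\gamma$ for some scalar $a$. Since $\|W'\|\asymp\|Z_1'\|_F\asymp\|Z_1\|_F\asymp\|W\|$, we have $|a|\asymp1$.

Define $A_n$ and $A_n'$ as in Step 3 above. Consistency gives $\|W\times_n(aA_n'-A_n)\|\lesssim\delta/\gamma$. Replacing one factor at a time,
$$X_0=W\times\{aA_n'\}+O(\delta/\gamma)=a^{N-1}X'+O(\delta/\gamma).$$

(b) Take a unit tensor $T\perp G$ with $\|\mathcal L_GT\|=\gamma$. Put $B_n=T_{(n)}G_{(n)}^\dagger$, and let $\mathcal B_n$ be mode-$n$ multiplication by $B_n$. Then $\|B_n\|\le1/\sigma$, and $T_n:=\mathcal B_nG=\mathcal P_nT$ is orthogonal to $G$. Since $\sum_n(1-\|T_n\|^2)=\gamma^2<1$, we may assume $\|T_1\|^2\ge1/2$.

For $0\le t\le c\sigma$, define the admissible pair
$$G'=e^{-(N-1)t\mathcal B_1}G,\qquad X'=G'\times\{U_n\},\qquad\Phi_l'=F_le^{tB_l}U_l^T .$$
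Its $n$th projection is that of $X_0$ with $G$ replaced by $e^{t\mathcal D}G$, where $\mathcal D=\sum_{l\ne n}(\mathcal B_l-\mathcal B_1)$. We have $\|\mathcal DG\|\le2N\gamma$, so
$$\|e^{t\mathcal D}G-G\|\le te^{t\|\mathcal D\|}\|\mathcal DG\|\lesssim t\gamma .$$
The pair is therefore $\delta$-consistent for some $t\asymp\delta/\gamma$.

On the other hand, $G'=G-(N-1)tT_1+O(t^2/\sigma)$. Thus $\operatorname{dist}(G',\mathbb RG)\ge t/2$ and $\|G'\|\asymp\|G\|$, which proves the claim. ∎

A decoder with noise level $\delta$ cannot distinguish the two tensors in (b), and their gaps are comparable by Lemma 2.1. By the triangle inequality for angles, it errs by $\gtrsim\delta/\gamma$ on one of them. So Algorithm 1 has optimal noise amplification, up to a constant, near every tensor with $0<\gamma<1$.

### D. Size of the gap

For typical cores with enough slices, the gap is close to one, whatever the rank.

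**Proposition 4.4.** *Let $G$ have independent standard Gaussian entries, with $k_1=k_2$, and put $m=Mk_3\cdots k_N$. With probability at least $0.99$, $\gamma(G)^2\ge1-C/\sqrt m$.*

*Proof.* See Appendix C. ∎

## V. Conclusions and Discussion

Using the same sensing matrices in all the projections makes the scheme of [1] self-calibrating, a property with no matrix counterpart. The blind reconstruction has three main features:

1. It is *exact*: for generic tensors with $\chi\le1$, it reproduces the calibrated formula up to scale.
2. It is *nearly optimal*: for arbitrary dimensions, its relative error factor tends to one as the oversampling grows and the model error decreases.
3. It is *optimally stable*: it amplifies noise by $O(1/\gamma)$, and no blind method does better in order of magnitude.

The analysis has limits. Theorem 3.2 does not cover formats outside (H1) and (H2). The guarantees for Algorithm 1 require perturbations below $c\gamma\sigma$, although the uniqueness bound of Theorem 4.3(a) does not. We have shown that $1/\gamma$ is necessary for measurement noise, but not for the model-error term in Theorem 4.2. The constants are not optimized in $N$, and we report no numerical experiments.

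## Appendix A: Proof of Lemma 2.1

Let $\mathcal Q_l$ be mode-$l$ multiplication by $Q_l$. The operators $\mathcal Q_n$ and $\mathcal P_n$ act on opposite sides of the mode-$n$ unfolding, so they commute. For $l\ne n$, the range of $\mathcal P_n$ lies in that of $\mathcal Q_l$, so $\mathcal P_n\mathcal Q_l=\mathcal Q_l\mathcal P_n=\mathcal P_n$.

Thus $\mathcal L_S^*\mathcal L_S=\sum_n(I-\mathcal P_n)$ preserves the joint eigenspaces of the $\mathcal Q_l$. Where some $\mathcal Q_l$ vanishes, it is at least $(N-1)I$.

On the range of $\mathcal Q$, write $T=T'\times\{F_l\}$. Then $\mathcal P_nT=(G\times_nB)\times\{F_l\}$ for some $B$. Hence
$$\|\mathcal L_ST\|\ge\prod_l\sigma_{\min}(F_l)\,\|\mathcal L_GT'\|\ge\frac{\gamma(G)}{\prod_l\operatorname{cond}(F_l)}\operatorname{dist}(T,\mathbb RS).\qquad∎$$

## Appendix B: Proof of Lemma 3.3

View $W$ and $T$ as lists of $m=P/(R_1R_2)$ matrices $W_j,T_j$ of size $R_1\times R_2$. We count the pairs $(W,T)$ with $W_{(1)},W_{(2)}$ of full row rank and with the prescribed $s_1,s_2$. Put $t_n=R_n-s_n$.

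*Relations.* For $n=1,2$, the space $\{(u,v):u^TT_{(n)}=v^TW_{(n)}\}$ has dimension $t_n$ and projects injectively to $u$. Write it as the row space of $[J_n\ B_n]$, with $J_n$ of full row rank. Such spaces depend on $t_n(2R_n-t_n)=R_n^2-s_n^2$ parameters. Each slice satisfies
$$J_1T_j=B_1W_j,\qquad T_jJ_2^T=W_jB_2^T .$$

Choose bases with $J_n=[I\ 0]$, and split $B_n=[B_n'\ B_n'']$ accordingly. A solution $T_j$ exists exactly when $B_1W_jJ_2^T=J_1W_jB_2^T$, and it then has $s_1s_2$ free entries. The linear dependences among these $t_1t_2$ equations on $W_j$ are the matrices $\Lambda$ with
$$B_1'^T\Lambda=\Lambda B_2',\qquad B_1''^T\Lambda=0,\qquad\Lambda B_2''=0.\tag{5}$$

*Jordan data.* Let $V_n$ be the largest $B_n'^T$-invariant subspace of $\ker B_n''^T$, and let $\Gamma_n$ be the restriction of $B_n'^T$ to it. The solutions of (5) form the kernel of $\Gamma_1\otimes I-I\otimes\Gamma_2$ on $V_1\otimes V_2$.

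For $i=(\lambda,\ell)$, let $a_i$ and $b_i$ count the Jordan blocks of $\Gamma_1$ and $\Gamma_2$ with eigenvalue $\lambda$ and size at least $\ell$. Keep only the indices with $(a_i,b_i)\ne(0,0)$. The kernel has dimension $\sum_ia_ib_i$. For fixed relations, the pairs $(W,T)$ therefore have dimension at most
$$P+m\Big(s_1s_2-t_1t_2+\sum_ia_ib_i\Big).$$

We next count the relations with given Jordan data. The parameters for choosing $V_1$ cancel the conditions for its invariance. The condition $B_1''^TV_1=0$ has codimension $s_1\sum_ia_i$. Fixing the conjugacy class of $\Gamma_1$ has further codimension $\sum_ia_i^2$. The same count applies to mode 2. Varying the eigenvalues adds at most one parameter per index $i$.

There are finitely many Jordan patterns. Over a generic $W$, each contributes dimension at most
$$f+\sum_i(1+g_i),\qquad g_i=ma_ib_i-a_i(a_i+s_1)-b_i(b_i+s_2).\tag{6}$$

We need one constraint on the patterns that occur. For $i=(\lambda,1)$, the eigenvectors of $\Gamma_n$ for $\lambda$ correspond to the relations with $v=\lambda u$. Hence $R_1-a_i$ and $R_2-b_i$ are the mode-1 and mode-2 ranks of $T-\lambda W$. It follows that
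$$R_2-b_i\le m(R_1-a_i).\tag{7}$$

*Reduction.* If $x_2=1$, all $b_i$ vanish, so $g_i\le-1$ and (6) is at most $f$.

In general, put $\mu_i=\kappa b_i/R_2-g_i$. Since $\sum_ib_i\le t_2$, for $\kappa\ge0$ we have
$$\sum_i(1+g_i)\le(1-x_2)\kappa+\sum_i(1-\mu_i).$$
It then suffices to show that every $\mu_i\ge0$, and that $\mu_i\ge1$ with at most one exception. Drop the index and write $\alpha=a/R_1$, $\beta=b/R_2$, $z=1-\alpha$ and $w=1-\beta$. Note that $z\ge x_1$.

*Case (H1).* Here $\kappa\ge0$, and
$$\mu=\beta(Pz-R_2^2w)+R_1^2\phi,\qquad\phi=\alpha(\alpha+x_1)-\beta(1+x_1).$$
We have $\alpha(\alpha+x_1)=1+x_1-2z+z(z-x_1)\ge1+x_1-2z$. This gives both $\phi\ge w-2z$ and $\phi\ge-2\beta z$. The second bound and (H1) yield
$$\mu\ge R_2^2\beta(2z-w).\tag{8}$$

If $b=0$, then $\mu=a(a+s_1)\ge1$. If $b\ge1$ and $\alpha\le1/2$, then (8) gives $\mu\ge b^2\ge1$.

At most one index has $\alpha>1/2$. It has $\ell=1$, because $a_{(\lambda,\ell)}$ is nonincreasing in $\ell$. For this index, (8) gives $\mu\ge0$ if $w\le2z$. Otherwise $\phi\ge0$, while (7) gives $Pz\ge R_2^2w$. Again $\mu\ge0$.

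*Case (H2).* Here $m=3$ and $\kappa=R(R-s_1-s_2)$. Since $a,b\le R$,
$$g=ab-as_1-bs_2-(a-b)^2\le\alpha\beta\kappa-(a-b)^2 .$$
If $\kappa<0$, every $g_i$ is a negative integer, so (6) is at most $f$. If $\kappa\ge0$, then $\mu\ge(a-b)^2$, and for $a=b$ we have $\mu=a(R-a)$. Thus $\mu\ge1$ unless $a=b=R$. This happens at most once and gives $\mu=0$. ∎

## Appendix C: Proof of Proposition 4.4

This is a quantum-expander estimate, and we follow the moment comparison of Pisier [13]. Write $k=k_1=k_2$, and view $G$ as $m$ matrices $G_j$ of size $k\times k$. We may assume that $m$ exceeds a large constant.

We have $\mathcal L_G^*\mathcal L_G\succeq2I-\mathcal P_1-\mathcal P_2$. The sum of two orthogonal projectors has norm at most one plus the norm of their product. Applied on $G^\perp$, this gives $\gamma^2\ge1-\sigma_2(\mathcal P_2\mathcal P_1)$.

By the min-max principle, $\sigma_2(\mathcal P_2\mathcal P_1)$ is at most the largest cosine between $G\times_1A$ and $G\times_2B$ with $\operatorname{tr}A=0$. For such $A$ we have $\mathbb E\,G_j^TAG_j=0$. With $S=\sum_jG_j\otimes G_j$, it follows that
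$$|\langle G\times_1A,G\times_2B\rangle|\le\|S-\mathbb ES\|\,\|A\|_F\|B\|_F .$$
By [14], both $G_{(1)}$ and $G_{(2)}$ have smallest singular value at least $\sqrt{km}/2$ with probability at least $0.999$. By Markov's inequality, it remains to prove $\mathbb E\|S-\mathbb ES\|\lesssim k\sqrt m$.

Introduce an independent copy of $G$ and rotate the pair by $45^\circ$. Jensen's inequality gives $\mathbb E\|S-\mathbb ES\|\le2\,\mathbb E\|Y\|$, where $Y=\sum_jH_j\otimes H_j'$ and all $H_j,H_j'$ are independent standard Gaussian matrices. Then
$$\mathbb E\operatorname{tr}(YY^T)^k=\sum_{j_1,\dots,j_{2k}}\Big(\mathbb E\operatorname{tr}H_{j_1}H_{j_2}^T\cdots H_{j_{2k-1}}H_{j_{2k}}^T\Big)^2 .$$
By Wick's formula, each inner expectation lies between $0$ and $\mu=\mathbb E\operatorname{tr}(H_1H_1^T)^k\le(Ck)^k$. Their sum is $m^k\mu$, because $\sum_jH_j$ is distributed as $\sqrt m\,H_1$. Hence $\mathbb E\|Y\|\le(m^k\mu^2)^{1/(2k)}\lesssim k\sqrt m$. ∎
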